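# Exact Bayesian Incentive Compatibility from Samples without Quasi-Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller faces $n$ bidders, each described by $m$ independent parameters, and holds an $\varepsilon$-Bayesian Incentive Compatible ($\varepsilon$-BIC) mechanism. Maheshwari, Weinberg and Xue [MWX26] make such a mechanism exactly BIC using polynomially many samples, at a revenue loss of $O(n\sqrt\varepsilon)$. They assume quasi-linear utilities and Lipschitz valuations.

We obtain the same loss without quasi-linearity, and with monotonicity allowed in place of Lipschitz continuity. Bidders may have private risk attitudes and private hard budgets, and a variant uses no money. Our reduction approximately preserves the whole distribution of outcomes and every bidder's expected utility. It uses $\tilde O(m^4n^2/\varepsilon^3)$ samples, compared with $O(m^{15}n^9/\varepsilon^{15})$ in [MWX26]. We also prove that exponentially many queries in $m$ are necessary, already in the setting of [MWX26].

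## 1 Introduction

Algorithms that compute or learn multi-item auctions often produce mechanisms that are only approximately truthful. An $\varepsilon$-BIC-to-BIC reduction removes the error in incentives at a small cost in revenue [DW12, RW18, COVZ19]. Answering a question of [GW18], the main theorem of [MWX26] shows that polynomially many samples suffice for such a reduction when items are independent.

**Beyond Quasi-Linearity.** These reductions repair incentives by charging extra prices, which every bidder is assumed to subtract from her value. An extra price can exceed a bidder's budget. Indeed, [DW12, Remark 1] identify their reduction as the one step of their algorithm that fails under budgets. For a risk-averse bidder, the cost of an extra price depends on the lottery it is attached to. Without money there are no prices at all.

**Key Conceptual Challenge.** One currency is linear for every expected-utility maximizer: the probability of receiving a fixed gift. However, this probability is taken away from the outcome we want to preserve, so we can afford only about $\sqrt\varepsilon$ of it. Market-clearing prices can span a much wider range. We show that this small amount suffices when it is combined with rationing.

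### 1.1 Main Result 1: General Utilities

**Main Result 1** (Informal, see Theorem 5.3). Suppose that utilities are bounded, and Lipschitz or monotone in each parameter. Suppose also that there is a gift, such as a dollar, that every type prefers to nothing, and measure utility in units of that gift. Then $\tilde O(m^4n^2/\varepsilon^3)$ samples suffice to turn an $\varepsilon$-BIC, individually rational mechanism $\mathcal M'$ into an exactly BIC, individually rational mechanism $\mathcal M$. Under a suitable coupling, each bidder's allocation and payment change with probability $O(\sqrt\varepsilon)$. In particular,

$$\mathrm{Rev}(\mathcal M;D)\ge \mathrm{Rev}(\mathcal M';D)-O(n\sqrt\varepsilon).$$

If $\mathcal M'$ respects budgets, so does $\mathcal M$.

The input needs to be $\varepsilon$-BIC only on average over types, and it may have been designed for a nearby prior $D'$. The theorem implies [MWX26, Theorem 6.1], up to constant factors in the loss. Neither paper optimizes its sample bound. We also derive a reduction without money (Corollary 5.5), and show that near-optimal exactly BIC auctions for these bidders can be learned from polynomially many samples (Corollary 5.6).

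**Remark: Scope.** As in [MWX26, Theorem 6.1], individual rationality is interim, bidders may receive subsidies that are small in expectation, and incentives are evaluated in expectation over samples that the bidders do not see. We make no claim of computational efficiency.

### 1.2 Main Result 2: Query Complexity

The exponential cost of the reduction in [MWX26] is discussed there as a barrier for existing techniques. We show that no black-box reduction of that generality avoids it.

**Main Result 2** (Informal, see Theorems 6.1 and 6.2). Our reduction can be run with $(nm/\varepsilon)^{O(m)}$ expected queries to $\mathcal M'$. Every black-box reduction with loss $O(\sqrt\varepsilon)$ needs $(1/\varepsilon)^{\Omega(m)}$ queries, even for one quasi-linear bidder with a Lipschitz valuation over $m\ge3$ independent items.

### 1.3 Related Work

**Black-box reductions.** Representing a bidder by a surrogate type goes back to [HKM11, BH11], and was adapted to revenue in [DW12, RW18]. Entropy-regularized selection of surrogates is from [DHKN17, COVZ19]. Given full knowledge of the prior, [CFPS21] preserve welfare along with revenue. All of these works assume quasi-linearity.

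The closest work is [MWX26], from which we take four ideas:

- forming surrogates as a product of marginal samples;
- setting prices on separate training samples;
- hiding the report among fresh samples;
- responding to a failure for one bidder by cancelling the *other* bidders.

Our contribution is the market that replaces their matching, and its analysis.

**Rationing and lotteries.** Equilibria with bounded prices and rationing are due to Drèze [Drè75]. Paying in lottery tickets to neutralize risk attitudes is a device from experimental economics [RM79]. Deterring overstated budgets by a bond appears in [CG00].

**Query lower bounds.** The lower bounds of [CIL12, GLT20, BHL26] concern welfare and start from an arbitrary algorithm. Ours concerns revenue and starts from a nearly truthful mechanism.

### 1.4 Roadmap

Section 2 gives the model, Section 3 explains the ideas, and Section 4 collects standard tools. Section 5 contains the reduction and its consequences. Section 6 treats queries. The analysis is in Appendices A–C.

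## 2 Preliminaries

**Conventions.** Logarithms are natural, $y_+=\max\{y,0\}$, and $\mathrm{Ent}$ is Shannon entropy. Repeated samples count as distinct elements. All functions in the model are measurable.

**Types and outcomes.** Bidder $k$ has a type $t\in[0,1]^m$ drawn from $D_k=\times_\ell D_{k\ell}$, independently of the other bidders. An outcome is a tuple $(z_1,\dots,z_n)$. The *personal outcome* $z_k$ records everything that bidder $k$ cares about, including her payment $p(z_k)\in[-1,1]$. Revenue is the expected sum of payments.

There are two special personal outcomes: the null outcome $\bot$, with $p(\bot)=0$, and a *gift* $\star$, with $p(\star)\le0$. Replacing any component of a feasible outcome by either one preserves feasibility. In an auction, $\star$ means receiving no items and being paid one unit of money.

**Utilities.** Bidder $k$ maximizes the expectation of a known function $u_k(t,z_k)$, normalized so that $u_k(t,\bot)=0$ and $u_k(t,\star)=1$. This normalization is available whenever every type strictly prefers $\star$ to $\bot$. We assume that for a known $H\ge1$, writing $\psi(t)=H\sum_\ell t_\ell$,

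$$|u_k|\le H,\quad\text{and } t\mapsto u_k(t,z_k)+\psi(t)\text{ is coordinatewise nondecreasing for every }z_k.\tag{U}$$

Examples include the following.

- The model of [MWX26] has $u=v-p$, with $v,p\in[0,1]$ and $v$ being 1-Lipschitz in each coordinate. Here $H=1$.
- Take $u=\varphi(v-p)$, where $v\in[0,1]$ is nondecreasing in $t$, and $\varphi$ is increasing with $\varphi(0)=0$ and $\varphi(1)=1$. Neither function has to be continuous.
- In the previous example, $\varphi(y)=(1-e^{-ay})/(1-e^{-a})$ may depend on a private coefficient of risk aversion $a\in[0,1]$, which is one more coordinate of the type. At $a=0$, take $\varphi(y)=y$.

**Budgets.** A known nondecreasing function $b_k:[0,1]^m\to[0,1]$ gives each type's budget. For instance, the budget may be one of the coordinates. A mechanism *respects budgets* if it never charges a report $r$ more than $b_k(r)$. Type $t$ may submit any report $r$ with $b_k(r)\le b_k(t)$. Corollary 5.4 lifts this restriction. For a model without budgets, take $b_k\equiv1$.

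**Incentives.** Let $W_k(t,r)$ be the expected utility of type $t$ from reporting $r$ when the other bidders are truthful. A mechanism is *BIC* if $W_k(t,t)\ge W_k(t,r)$ for all types and allowed reports. It is *IR* if $W_k(t,t)\ge0$ for all types. The *regret* of type $t$ is

$$\mathrm{reg}_k(t)=\max\Big\{0,\ \sup_r W_k(t,r)\Big\}-W_k(t,t).$$

The supremum is over allowed reports in the mechanism's type space, which may be any set of prior probability one. A mechanism has *average regret at most $\varepsilon$* if $\mathbb E[\mathrm{reg}_k(t)]\le\varepsilon$ for every $k$. Every IR and $\varepsilon$-BIC mechanism has this property.

**Distance between types.** If $b_k(t)=b_k(t')$, let $\mathrm{dist}_k(t,t')=\sup_z|u_k(t,z)-u_k(t',z)|$. Otherwise let $\mathrm{dist}_k(t,t')=H$. Write $d^W$ for the infimum of the expected distance over all couplings. In the model of [MWX26], $d^W$ is at most their product-restricted distance.

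### 2.1 Problem Statement

We have sample access to product priors $D$ and $D'$, and we know bounds $d_k\ge d^W(D_k,D'_k)$. We can query a mechanism $\mathcal M'$ that has average regret at most $\varepsilon$ under $D'$. Each query returns an independent draw of its outcome on the queried profile. We want a mechanism that is exactly BIC and IR under $D$, and whose outcomes resemble those of $\mathcal M'$ under $D'$.

## 3 Technical Background, Challenges, and Overview

### 3.1 Surrogates: Background and Barriers

In a surrogate reduction, each bidder selects a type that plays for her in $\mathcal M'$. The value of a surrogate depends on how the other bidders' surrogates are distributed. That distribution must therefore be exactly the one the designer assumed. Earlier reductions arrange this by raising the prices of popular surrogates until demand matches supply.

We can imitate prices by attaching a gift probability $g(s)\in[0,\beta]$ to each surrogate $s$, where $\beta\approx\sqrt\varepsilon$. A surrogate may still be overdemanded at $g(s)=0$. We then *ration* it: a bidder who selects it is served only with probability $q(s)$.

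Rationing costs different types different amounts of utility. The market is therefore no longer described by a maximum-weight matching, which is the basis of the earlier revenue analyses.

### 3.2 Overview: Key Ideas

**Little supply goes unused.** For intuition, suppose that bidders and surrogates have the same distribution and that $\mathcal M'$ is IR and $\varepsilon$-BIC. If $g(t)>0$, type $t$ can take her own surrogate without rationing. No other surrogate improves her outcome by more than $\varepsilon$. Her choice $s$ therefore satisfies $g(s)\ge g(t)-\varepsilon$, and this is trivially true when $g(t)=0$.

It follows that the average gift demanded is at least the average gift supplied, minus $\varepsilon$. In equilibrium, excess demand occurs only at $g=0$, and excess supply occurs only at $g=\beta$. The unused supply is thus at most $\varepsilon/\beta$.

**Monotonicity stabilizes demand.** Bidders choose by a softmax rule. As one parameter increases, the change in the choice distribution is bounded by the increase of a bounded monotone potential. Demand then has bounded variation along every coordinate, even for discontinuous utilities. Learning the marginal distribution functions is enough to predict it.

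**Vetoes remove the remaining error.** Once the report is hidden among fresh samples, the conditional distribution of the selected surrogate is known. A rejection step makes it exactly uniform. A rejection cancels only the other bidders, so the bidder concerned gains nothing by influencing it.

## 4 Additional Technical Preliminaries

For product distributions $P,P'$ on $[0,1]^m$, let $\kappa(P,P')$ be the sum of the Kolmogorov distances between corresponding marginals. Say that $f:[0,1]^m\to\mathbb R$ has *variation at most $A$* if its total variation along every axis-parallel line is at most $A$. The following is a form of Koksma's inequality.

**Fact 4.1.** If $f$ has variation at most $A$, then $|\mathbb E_Pf-\mathbb E_{P'}f|\le A\,\kappa(P,P')$.

*Proof.* In one dimension, $f$ is a difference of two nondecreasing functions whose total increases sum to at most $A$. Their superlevel sets are half-lines, so integrating over levels proves the claim. In general, replace the marginals one at a time. ∎

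The *empirical product* of $N$ samples is the product of the $m$ empirical marginals.

**Fact 4.2** ([Mas90] and a union bound). If $\hat P$ is the empirical product of $N$ samples from a product distribution $P$, then $\Pr[\kappa(\hat P,P)>\zeta]\le2m\,e^{-2N\zeta^2/m^2}$.

**Fact 4.3** ([Hoe63]). Suppose that each of $X_1,\dots,X_J$ is a fixed convex combination of possibly dependent sample means. Suppose each such mean averages $N$ independent variables in $[-H,H]$. Then $\mathbb E\max_j|X_j-\mathbb EX_j|\le H\sqrt{2\ln(2J)/N}$.

*Proof.* Hoeffding's lemma and convexity give $\mathbb Ee^{y(X_j-\mathbb EX_j)}\le e^{y^2H^2/(2N)}$ for all real $y$. Apply the usual maximal inequality for subgaussian variables. ∎

**Fact 4.4** (Exponential Bernoulli race [DHKN17, COVZ19]). Suppose we can sample from $K$ distributions on $[-H,H]$ with means $a_1,\dots,a_K$, and let $\delta\in(0,1]$. Then an index $j$ can be drawn with probability exactly proportional to $e^{a_j/\delta}$, using $\mathrm{poly}(K,H/\delta)$ samples in expectation.

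Fact 4.4 is needed only to save queries.

## 5 The Reduction

Fix $0<\varepsilon\le1/16$ and set

$$\eta_k=\sqrt{\varepsilon+d_k},\qquad \beta_k=\min\{\eta_k,\tfrac14\},\qquad \theta_k=\beta_k+\varepsilon,\qquad \lambda=\frac{\sqrt\varepsilon}{n}.$$

Thus $\lambda\le\theta_k\le\min\{2\eta_k,\frac12\}$. For an integer $N$, put

$$S=N^m,\qquad \Lambda=\ln(S+1),\qquad \delta=\frac{\varepsilon}{3\Lambda},\qquad \zeta=\frac{\delta\lambda}{16H}.$$

Take the least $N\ge2$ with $2m\,e^{-2N\zeta^2/m^2}\le\zeta/m$. This inequality implies $N\ge\zeta^{-2}$. Since $\Lambda=O(m\ln N)$, we have $N=\tilde O(H^2m^4n^2/\varepsilon^3)$. By Fact 4.2 and $\kappa\le m$, an empirical product of $N$ samples satisfies

$$\Pr[\kappa(\hat P,P)>\zeta]\le\zeta,\qquad \mathbb E\,\kappa(\hat P,P)\le2\zeta.\tag{1}$$

### 5.1 Surrogates and Menus

The following objects are constructed without looking at any report.

**Surrogates.** Let $\mu_k$ be the empirical product of $N$ samples from $D'_k$. It is uniform on a multiset $\mathcal S_k$ of $S$ surrogates, indexed by $[N]^m$.

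**Table.** Query $\mathcal M'$ a total of $N$ times on each profile $\mathbf s\in\times_k\mathcal S_k$. Call the answers $T(\mathbf s,1),\dots,T(\mathbf s,N)$. For any type $t$ and any $s\in\mathcal S_k$, define

$$w_k(t,s)=\mathbb E_{\mathbf s_{-k}\sim\mu_{-k},\ i\sim[N]}\ u_k\big(t,T_k((s,\mathbf s_{-k}),i)\big),$$

where $i$ is uniform.

**Training types.** Let $P_k$ be the empirical product of $N$ samples from $D_k$.

From now on we drop the index $k$ when the bidder is fixed.

**Menus.** A *menu* assigns each surrogate a gift probability $g(s)\in[0,\beta]$ and a service probability $q(s)\in[0,1]$. The options *available* to type $t$ are the surrogates with $b(s)\le b(t)$, together with an outside option $\emptyset$. Their scores are

$$a(t,s)=(1-\theta)q(s)w(t,s)+g(s),\qquad a(t,\emptyset)=0.$$

Unavailable options have score $-\infty$, and we put $g(\emptyset)=0$. Summing over all options, define

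$$V(t)=\delta\ln\sum_s e^{a(t,s)/\delta},\qquad x(t,s)=e^{(a(t,s)-V(t))/\delta},$$

$$G(t)=\sum_sx(t,s)g(s)+\delta\,\mathrm{Ent}(x(t,\cdot)).$$

Note that $0\le G(t)\le\beta+\delta\Lambda\le\theta$. The *demand* of a type distribution $F$ is $\rho_F(s)=\mathbb E_{t\sim F}\,x(t,s)$.

**Definition 5.1.** A menu is *clearing* if, for every surrogate $s$:

- **(C1)** $q(s)\rho_P(s)\le1/S$, with equality unless $g(s)=\beta$;
- **(C2)** $q(s)>0$, and $q(s)=1$ whenever $g(s)>0$.

Its *unused supply* is $\sigma=1-\sum_{s\in\mathcal S}q(s)\rho_P(s)$.

**Lemma 5.2.** For every table and every training distribution, a clearing menu exists.

*Proof.* For $y\in[0,2]^{\mathcal S}$, let $g(s)=\beta(1-y_s)_+$ and $q(s)=\min\{1,2-y_s\}$. The excess $E_s(y)=q(s)\rho_P(s)-1/S$ is continuous in $y$. By Brouwer's theorem, the map that clips $y+E(y)$ to $[0,2]^{\mathcal S}$ has a fixed point.

At a fixed point $y_s\ne2$, because $y_s=2$ gives $E_s<0$. If $0<y_s<2$, then $E_s=0$. If $y_s=0$, then $E_s\le0$ and $g(s)=\beta$. Both conditions follow. ∎

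For each bidder we use the menu given by the lexicographically least fixed point. We call the samples, table and menus the *design data*.

### 5.2 Main Algorithm

**Phase 1.** Run these steps independently for each bidder, whose report we denote by $r$.

1. *Selection.* With probability $\theta$, the bidder is unserved, and is then *marked* for the gift with probability $G(r)/\theta$. Otherwise, draw $s\sim x(r,\cdot)$. If $s\neq\emptyset$, she is *served with $s$* with probability $q(s)$. In all remaining cases she is unserved.

2. *Hiding.* For each coordinate $\ell$, form a bag containing $r_\ell$ and $N-1$ fresh samples from $D_{k\ell}$, in random order. Let $B$ be the product of the uniform distributions on the bags. For $s\in\mathcal S$, set
$$\nu(s)=(1-\theta)q(s)\rho_B(s),$$
and let $|\nu|=\sum_s\nu(s)$. Let $c$ be the largest number in $[0,1]$ with
$$\sum_{s\in\mathcal S}(c/S-\nu(s))_+\le1-|\nu|.\tag{2}$$

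3. *Veto.* If she is served with $s$, her surrogate is $s$, and she *vetoes* with probability $(1-c/(S\nu(s)))_+$. If she is unserved, then for each $s$ she is assigned surrogate $s$, without a veto, with probability $(c/S-\nu(s))_+/(1-|\nu|)$. With the remaining probability she vetoes and is assigned an arbitrary surrogate.

The mechanism makes all of these random choices, including the veto.

**Phase 2.** Let $\mathbf s$ be the profile of surrogates, and draw $i\in[N]$ uniformly. If some bidder other than $k$ vetoed, bidder $k$ receives $\bot$. Otherwise she receives $T_k(\mathbf s,i)$ if she is served, $\star$ if she is marked, and $\bot$ in the remaining case.

The result is feasible, since it is an answer of $\mathcal M'$ with some components replaced by $\bot$ or $\star$.

### 5.3 Main Result

**Theorem 5.3.** Assume (U), and let $\mathcal M'$ have average regret at most $\varepsilon\in(0,1/16]$ under $D'$. The mechanism $\mathcal M$ above uses $O(N)=\tilde O(H^2m^4n^2/\varepsilon^3)$ samples from $D$ and $D'$, and has the following properties, where $\eta_k=\sqrt{\varepsilon+d_k}$.

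**(a)** It is exactly BIC and IR under $D$.

**(b)** Each bidder receives $\bot$, $\star$, or the personal outcome that $\mathcal M'$ returned for a surrogate whose budget is at most her reported budget. Hence $\mathcal M$ respects budgets if $\mathcal M'$ does.

**(c)** The outcome $Z$ of $\mathcal M$ under $D$ and the outcome $Z'$ of $\mathcal M'$ under $D'$ can be coupled so that $\Pr[Z_k\ne Z'_k]\le12\eta_k$ for all $k$. In particular,
$$\mathrm{Rev}(\mathcal M;D)\ge\mathrm{Rev}(\mathcal M';D')-24\sum_k\sqrt{\varepsilon+d_k}.$$

**(d)** Bidder $k$'s ex-ante expected utility is at least her ex-ante expected utility in $\mathcal M'$ under $D'$, minus $11H\eta_k$.

The proof is in Appendix A. By (c), the expectation of every $[0,1]$-valued function of the outcome changes by at most $12\sum_k\eta_k$.

**Remark: The gift cannot be omitted.** Take one bidder with equally likely types $0$ and $1$. Let the only outcomes be $\bot$, $y$ and $z$, with $p(y)=1$, $p(z)=1/2$, $u(t,y)=t-1$ and $u(t,z)=\varepsilon t$. Giving $y$ to type 1 and $z$ to type 0 is IR and $\varepsilon$-BIC, and earns $3/4$.

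In an IR and BIC mechanism, type 0 never gets $y$. If she gets $z$ with probability $\alpha$, then type 1 gets $z$ with probability at least $\alpha$. The revenue is at most $\frac12\cdot\frac\alpha2+\frac12(1-\frac\alpha2)=\frac12$, for every $\varepsilon>0$.

### 5.4 Extensions

The following corollaries are proved in Appendix C.

**Corollary 5.4** (Unverifiable budgets). Suppose that all reports are allowed, and that a bidder charged more than her true budget has utility $-\infty$ in place of $u_k$. Suppose that it is feasible to allocate nothing and charge arbitrary amounts in $[0,1]$. If $\mathcal M'$ respects budgets and $\varepsilon\le1/32$, then Theorem 5.3 holds with larger constants. The one other change is in (b): a bidder may also receive nothing and pay at most her reported budget.

**Corollary 5.5** (No money). Suppose that $\star$ can be given to a bidder only when all others receive $\bot$. For example, there are no payments, $\star$ is the grand bundle, and each valuation is normalized to give that bundle value 1. With the same samples, there is an exactly BIC and IR mechanism and a coupling with $\Pr[Z\ne Z']\le14\sum_k\eta_k$.

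**Corollary 5.6** (Learning). Assume (U), and suppose that the set of feasible outcomes is known and finite, of any size. For $\alpha\in(0,1]$, there is an exactly BIC, IR, budget-respecting mechanism that uses $\tilde O(H^2m^4n^8/\alpha^6)$ samples from $D$ and whose expected revenue is within $\alpha$ of the supremum over all BIC, IR, budget-respecting mechanisms for $D$.

## 6 Query Complexity

The full table has $N^{nm+1}$ entries, but the mechanism does not have to read all of them.

**Theorem 6.1.** The guarantees of Theorem 5.3 can be achieved with $N^{O(m)}$ queries to $\mathcal M'$ in expectation.

For the lower bound we use the usual black-box convention. The reduction may output only $\bot$ or an allocation that it has seen in an answer, and it may choose any payments. Queries made in preprocessing are counted.

**Theorem 6.2.** Let $L\ge1$ be an integer and let $0<\varepsilon\le1/(2L)$. There is a quasi-linear bidder with a 1-Lipschitz valuation in $[0,1]$, a known product prior, and a family of IR and $\varepsilon$-BIC mechanisms of revenue $1/(2L)$, with the following property. Suppose that a black-box reduction makes every member of the family BIC and IR while keeping at least half of its revenue. Then on some member it makes at least $\varepsilon L(L+1)^m/16$ queries in expectation.

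For a loss of $C\sqrt\varepsilon$, where $C\ge1$ and $\varepsilon\le1/(16C^2)$, take $L=\lfloor1/(4C\sqrt\varepsilon)\rfloor$. The lower bound is then at least $\frac{\varepsilon}{16}(4C\sqrt\varepsilon)^{-m}$. For $m\ge3$ and sufficiently small $\varepsilon\le1/(nmH)$, the two theorems match up to the constant in the exponent. Both are proved in Appendix B.

## A Analysis: Main Result

Part (b) of Theorem 5.3 is immediate from the construction. We prove (a) first, and then (c) and (d).

### A.1 Proof of BIC and IR

Condition on the design data throughout this subsection. The bidders' runs of Phase 1 are then independent.

**Lemma A.1** (Stationarity). Given her bags, a truthful bidder is served with probability $|\nu|$ and vetoes with probability $1-c$. Conditional on her not vetoing, her surrogate is uniform on $\mathcal S$.

*Proof.* Each bag consists of i.i.d. values, and the coordinates are independent. Given the bags, her type therefore has distribution $B$, and she is served with $s$ with probability $\nu(s)$. The probability that she has surrogate $s$ and does not veto is

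$$\min\{\nu(s),c/S\}+(c/S-\nu(s))_+=c/S.\qquad∎$$

**Lemma A.2.** Let $C_k$ be the probability that no bidder other than $k$ vetoes, when those bidders are truthful. Type $t$ obtains utility $C_kV(t)\ge0$ by reporting truthfully. She obtains no more from any report $r$ whose available options are all available to $t$.

*Proof.* The other bidders' vetoes and surrogates do not depend on $r$. Bidder $k$'s own veto does not affect her outcome. If no other bidder vetoes, their surrogates have distribution $\mu_{-k}$ by Lemma A.1. Being served with $s$ is then worth exactly $w(t,s)$.

She is marked with probability $G(r)$, and the gift is worth 1. Her utility is therefore

$$C_k\Big[(1-\theta)\sum_{s\in\mathcal S}x(r,s)q(s)w(t,s)+G(r)\Big]=C_k\Big[\mathbb E_{s\sim x(r,\cdot)}\,a(t,s)+\delta\,\mathrm{Ent}(x(r,\cdot))\Big].$$

Since $a(t,s)=V(t)+\delta\ln x(t,s)$, the last bracket equals

$$V(t)-\delta\,\mathrm{KL}\big(x(r,\cdot)\,\|\,x(t,\cdot)\big).$$

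This is maximized at $r=t$. Finally, $V(t)\ge a(t,\emptyset)=0$. ∎

Every allowed report meets the condition of Lemma A.2. Averaging over the design data proves (a).

### A.2 Proof of Outcome and Utility Approximation

Fix a bidder and define

$$U(t)=\max\Big\{0,\ \max_{s\in\mathcal S:\,b(s)\le b(t)}w(t,s)\Big\},\qquad \bar e=\mathbb E_{s\sim\mu}[U(s)-w(s,s)].$$

Thus $\bar e$ is her average regret in the table. Steps 1 and 2 are deterministic. The only property of $w$ that they use is that each $w(\cdot,s)$ is an average of functions $u(\cdot,z)$.

**Step 1. Demand has bounded variation.**

**Lemma A.3.** For every menu, $V$ and $U$ take values in $[0,H]$, have variation at most $3H$, and change by at most $\mathrm{dist}(t,t')$ between any two types $t,t'$. Moreover, for all product distributions $F,F'$,

$$\|\rho_F-\rho_{F'}\|_1\le\frac{4H}{\delta}\,\kappa(F,F').$$

*Proof.* The range of $U$ is clear, and $0\le V\le(1-\theta)H+\beta+\delta\Lambda\le H$. Types with equal budgets have the same available options, and their values $w$ and scores $a$ differ by at most their distance. For types with unequal budgets, the distance bound follows from the range.

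For $\gamma\in[0,1]$, the function

$$\gamma\, w(t,s)+\psi(t)=\gamma\,(w(t,s)+\psi(t))+(1-\gamma)\psi(t)$$

is nondecreasing in $t$ by (U). The set of available options also grows with $t$. Hence $a(t,s)+\psi(t)$ is nondecreasing for every option $s$, and so are $\Psi=V+\psi$ and $U+\psi$. Along an axis-parallel line, each of the last two functions increases by at most $2H$, while $\psi$ increases by $H$. This gives the variation bounds.

Now let $t\le t'$ lie on such a line, and put $\Delta=\Psi(t')-\Psi(t)$. For every option,

$$x(t',s)=e^{(a(t',s)+\psi(t')-\Psi(t'))/\delta}\ge e^{-\Delta/\delta}\,x(t,s).$$

Apply this to a set $A$ of options and to its complement. We obtain

$$|x(t,A)-x(t',A)|\le1-e^{-\Delta/\delta}\le\Delta/\delta.$$

The increments $\Delta$ telescope along the line, so $x(\cdot,A)$ has variation at most $2H/\delta$. The claim follows from Fact 4.1 and the identity $\|\rho_F-\rho_{F'}\|_1=2\max_A|\rho_F(A)-\rho_{F'}(A)|$. ∎

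**Step 2. Regret bounds the unused supply.**

**Lemma A.4.** Every clearing menu satisfies

$$\beta\sigma\le\varepsilon+\bar e+2d+6H\big(\kappa(\mu,D'_k)+\kappa(P,D_k)\big).$$

*Proof.* By (C1), unused supply occurs only where $g(s)=\beta$. By (C2), $g(s)q(s)=g(s)$ for every surrogate. Therefore

$$\beta\sigma=\sum_{s\in\mathcal S}g(s)\Big(\frac1S-q(s)\rho_P(s)\Big)=\mathbb E_\mu\, g-\mathbb E_{t\sim P}\sum_sx(t,s)g(s).\tag{3}$$

We compare both terms with the function $f=(V-(1-\theta)U)_+$.

First, every surrogate satisfies

$$g(s)\le f(s)+U(s)-w(s,s).\tag{4}$$

If $g(s)=0$, this holds because $f\ge0$ and $U(s)\ge w(s,s)$. Otherwise $q(s)=1$, so $V(s)\ge(1-\theta)w(s,s)+g(s)$. This gives $f(s)\ge g(s)-(1-\theta)(U(s)-w(s,s))$, and (4) follows.

Second, every type satisfies

$$\sum_sx(t,s)g(s)\ge f(t)-\varepsilon.\tag{5}$$

Indeed, $q(s)w(t,s)\le U(t)$ for every available surrogate, because $U\ge0$. Hence

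$$V(t)=\mathbb E_{s\sim x(t,\cdot)}\,a(t,s)+\delta\,\mathrm{Ent}(x(t,\cdot))\le(1-\theta)U(t)+\sum_sx(t,s)g(s)+\varepsilon.$$

Together with $g\ge0$, this gives (5).

Substituting (4) and (5) into (3) yields

$$\beta\sigma\le\varepsilon+\bar e+\mathbb E_\mu f-\mathbb E_Pf.$$

By Lemma A.3, $f$ has variation at most $6H$, and $|f(t)-f(t')|\le2\,\mathrm{dist}(t,t')$. Compare $\mu$ with $D'_k$, and $D_k$ with $P$, using Fact 4.1. Compare $D'_k$ with $D_k$ using couplings, at a cost of at most $2d$. ∎

**Step 3. The table has small regret.**

**Lemma A.5.** $\mathbb E\,\bar e\le3\varepsilon$.

*Proof.* Let $W$ be the interim utility in $\mathcal M'$ under $D'$. Condition on $\mathcal S_k$ and fix $s,s'\in\mathcal S_k$.

The terms averaged in $w(s,s')$ are indexed by one sample index for each coordinate of each other bidder, together with a repetition index. Identify this index set with $\mathbb Z_N^{(n-1)m+1}$, and partition it into cosets of the subgroup generated by $(1,\dots,1)$. Within a coset, the $N$ terms use disjoint samples and distinct queries. They are thus independent, each with mean $W(s,s')$.

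Fact 4.3 and $N\ge\zeta^{-2}$ now give

$$\mathbb E\max_{s,s'}|w(s,s')-W(s,s')|\le H\sqrt{2\ln(2S^2)/N}\le H\zeta\sqrt{6\Lambda}\le\varepsilon.$$

Almost surely, $U(s)-w(s,s)$ is at most $\mathrm{reg}_k(s)$ plus twice this maximum. Each surrogate has marginal distribution $D'_k$, so $\mathbb E\,\bar e\le\varepsilon+2\varepsilon$. ∎

Below we need only $\mathbb E\,\bar e\le4\varepsilon$. Combining this with Lemma A.4, (1) and $24H\zeta\le\varepsilon$ gives $\beta\,\mathbb E\sigma\le6\varepsilon+2d\le6\eta^2$. Consequently,

$$\mathbb E\,\sigma\le6\eta.\tag{6}$$

If $\beta\neq\eta$, then $\eta>1/4$, and (6) holds simply because $\sigma\le1$.

**Step 4. Vetoes are rare.**

Let $\nu^\circ(s)=(1-\theta)q(s)\rho_P(s)$ and $\tau=\|\nu-\nu^\circ\|_1$. For a truthful bidder, $P$ and $B$ are both empirical products of $N$ samples from $D_k$. By (1), $\kappa(P,B)\le2\zeta$ except with probability $2\zeta\le\lambda/2$. In that case, Lemma A.3 gives $\tau\le8H\zeta/\delta=\lambda/2$ for every table and menu. In particular,

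$$\Pr[\tau>\lambda]\le\lambda.\tag{7}$$

**Lemma A.6.** If (7) holds, a truthful bidder vetoes with probability at most $2\lambda$, and is unserved with probability at most $\theta+\mathbb E\sigma+2\lambda$.

*Proof.* Suppose $\tau\le\lambda$, and let $c'=1-\lambda$. By (C1), $\nu^\circ(s)\le(1-\theta)/S\le c'/S$. Thus

$$\sum_s(c'/S-\nu(s))_+=c'-|\nu|+\sum_s(\nu(s)-c'/S)_+\le c'-|\nu|+\tau\le1-|\nu|.$$

So $c'$ satisfies (2), and $c\ge1-\lambda$. Also,

$$|\nu|\ge(1-\theta)(1-\sigma)-\lambda\ge1-\theta-\sigma-\lambda.$$

Apply Lemma A.1, and add the probability that $\tau>\lambda$. ∎

**Step 5. Completing the proof.**

*Proof of (c).* Let $s^*_k$ be bidder $k$'s surrogate if she does not veto, and a fresh uniform surrogate otherwise. Given the design data, the $s_k^*$ are independent and uniform by Lemma A.1. Put $Z'=T(\mathbf s^*,i)$, with the same $i$ as in Phase 2. This is a uniformly random entry of the table. Over the randomness of the table, it has exactly the distribution of $\mathcal M'$ under $D'$.

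If nobody vetoes and bidder $k$ is served, then $Z_k=Z'_k$. Lemma A.6 gives

$$\Pr[Z_k\ne Z'_k]\le\theta_k+\mathbb E\sigma_k+2\lambda+2n\lambda\le6\eta_k+\mathbb E\sigma_k.\tag{8}$$

By (6), this is at most $12\eta_k$. The revenue bound follows because payments lie in $[-1,1]$. ∎

*Proof of (d).* By Lemmas A.2 and A.6, and since $V\le H$, the bidder's expected utility is at least $\mathbb E[\mathbb E_{D_k}V]-2H\sqrt\varepsilon$. By Lemma A.3 and Fact 4.1,

$$\mathbb E_{D_k}V\ge\mathbb E_\mu V-d-3H\kappa(\mu,D'_k).$$

Every surrogate satisfies

$$V(s)\ge(1-\theta)q(s)w(s,s)\ge w(s,s)-H(\theta+1-q(s)).$$

If $q(s)<1$, then (C1) and (C2) give $\rho_P(s)\ge1/S$. Hence

$$\mathbb E_\mu[1-q]\le\sum_{s\in\mathcal S}\rho_P(s)(1-q(s))\le\sigma.$$

Finally, $\mathbb E[\mathbb E_{s\sim\mu}w(s,s)]$ is her expected utility in $\mathcal M'$ under $D'$. Her loss is therefore at most

$$2H\sqrt\varepsilon+d+6H\zeta+H(\theta+6\eta)\le10H\eta+\eta^2.$$

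This proves (d) when $\eta\le1$. When $\eta>1$, it follows from IR and $|u|\le H$. ∎

## B Analysis: Query Complexity

### B.1 Proof of Theorem 6.1

Keep the same random table, but query an entry only when it is first read. A uniformly random entry in which bidder $k$ has surrogate $s$ gives an unbiased sample of $w(t,s)$, for any $t$. We modify the four operations that used exact values of $w$.

**Menus.** Let $R=N^4$. For each $s$, sample $R$ such entries with replacement, and let $\hat w(t,s)$ be the average utility of $t$ on them. Choose a menu that is clearing for $\hat w$. Write $\hat\rho_P$ for its demand under $\hat w$, and define $\sigma$ and $\nu^\circ$ using $\hat\rho_P$. Phase 1 still uses the functions $x$ and $G$ defined from the exact $w$ and this menu.

Let $\xi$ be the maximum of $|\hat w(t,s)-w(t,s)|$ over surrogates $s$ and over all $t$ that are surrogates or training types. Fact 4.3 gives $\mathbb E\xi\le H\sqrt{8\Lambda/R}$. From $N\ge\zeta^{-2}$ we have $H/\delta\le\sqrt N/16$, $\Lambda\le\sqrt N$ and $\lambda^2\ge256/N$. Therefore

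$$4\,\mathbb E\xi/\delta+R^{-1/2}\le\lambda^2/4,\qquad 2\,\mathbb E\xi\le\varepsilon.\tag{9}$$

The average regret under $\hat w$ is at most $\bar e+2\xi$, whose expectation is at most $4\varepsilon$. Applying Lemma A.4 to $\hat w$ shows that (6) still holds.

**Choices.** Each available score has an unbiased estimator in $[-H,H]$. By Fact 4.4, an exact draw from $x(t,\cdot)$ costs $\mathrm{poly}(S,H/\delta)$ expected queries.

**Gifts.** We need a coin of bias exactly $G(r)/\theta$. Write $x=x(r,\cdot)$ and $K=S+1$. Let $F_j$ count the options that occur exactly once in $j+1$ independent draws from $x$. Expanding the logarithm gives a known series for entropy (see [Zha12]):

$$\mathrm{Ent}(x)=\sum_{j\ge1}\frac1j\sum_sx(s)(1-x(s))^j=\sum_{j\ge1}\frac{\mathbb EF_j}{j(j+1)}.$$

Put $K_j=\min\{j+1,K\}$ and $\gamma_j=K_j/(j(j+1))$. Then $F_j\le K_j$ and $\sum_j\gamma_j\le\Lambda+2\le\varepsilon/\delta$. The coin has the following mutually exclusive branches.

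- With probability $\beta/\theta$, draw $s\sim x$ and succeed with probability $g(s)/\beta$.
- For each $j\ge1$, with probability $\delta\gamma_j/\theta$, sample $F_j$ and succeed with probability $F_j/K_j$.
- With the remaining probability, fail.

Its bias is $G(r)/\theta$.

When sampling $F_j$, stop early if every available option has appeared twice, since then $F_j=0$. Each available option has probability at least $e^{-2H/\delta}/K$. The expected time until all have appeared twice is thus at most $J=2K^2e^{2H/\delta}$. The expected number of draws used by the coin is at most

$$1+\sum_j\gamma_j\min\{j+1,J\}=O(K\ln J).$$

**Vetoes.** For each of the $S$ points in the product of the bags, run the selection step independently $R$ times. Count the bidder's actual run as one of the runs at her own point. In Steps 2 and 3, replace $\nu(s)$ by the fraction $\tilde\nu(s)$ of these $SR$ runs that are served with $s$.

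Given the bags, a truthful bidder's point is uniform, and the distribution of the pooled runs does not depend on which point is hers. Her own run is therefore a uniformly random member of the pool. So Lemma A.1 holds conditionally on the bags and $\tilde\nu$, and Lemma A.2 follows unchanged.

It remains to check (7) for $\tau=\|\tilde\nu-\nu^\circ\|_1$. Given the bags and the design data, $\tilde\nu(s)$ has mean $\nu(s)$ and variance at most $\nu(s)/(SR)$. By Cauchy–Schwarz, $\mathbb E\|\tilde\nu-\nu\|_1\le R^{-1/2}$.

Changing all scores by at most $\xi$ changes each softmax probability by a factor of at most $e^{2\xi/\delta}$. Hence $\|\rho_P-\hat\rho_P\|_1\le2(1-e^{-2\xi/\delta})\le4\xi/\delta$, and

$$\tau\le\|\rho_B-\rho_P\|_1+\big(\|\tilde\nu-\nu\|_1+4\xi/\delta\big).$$

Each of the two terms exceeds $\lambda/2$ with probability at most $\lambda/2$. For the first, this was shown in Step 4 of Appendix A. For the second, use (9) and Markov's inequality. Thus (7) holds, and Lemma A.6 and Step 5 apply as written.

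The expected number of queries is $nSR\cdot\mathrm{poly}(S,H/\delta)=N^{O(m)}$. ∎

### B.2 Proof of Theorem 6.2

Let $h=1/L$, and let the prior be uniform on the type space $\Gamma=\{0,h,\dots,1\}^m$. Allocations are pairs $(y,y')\in\Gamma^2$, with

$$v(t,(y,y'))=\max\Big\{0,\ \frac h2-\|t-y\|_1,\ \frac h2+\varepsilon-\|t-y'\|_1\Big\}.$$

This valuation is 1-Lipschitz. Since $\varepsilon\le h/2$, the only types in $\Gamma$ with positive value for $(y,y')$ are $y$ and $y'$.

For a permutation $\pi$ of $\Gamma$, let $\mathcal M'_\pi$ give report $t$ the allocation $(t,\pi(t))$ at price $h/2$. This mechanism is IR and $\varepsilon$-BIC, and has revenue $h/2$.

Consider the transformed mechanism on report $t$. Let $I(t)$ be the probability that it outputs $(\pi^{-1}(t),t)$. Let $A(t)$ be the probability that it outputs $(t,\pi(t))$, except that we set $A(t)=0$ if $\pi(t)=t$.

Type $t$ values her own random allocation at no more than $\frac h2A(t)+hI(t)$. Type $\pi(t)$ values that same allocation at no less than $(\frac h2+\varepsilon)A(t)$. Sum over $t$ the constraint that type $\pi(t)$ does not gain by reporting $t$. The payments cancel, leaving

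$$\varepsilon\sum_tA(t)\le h\sum_tI(t).$$

By IR, the revenue is at most the expected value, so

$$\mathrm{Rev}\le\Big(\frac{h^2}{2\varepsilon}+h\Big)\mathbb E_tI(t)\le\frac{h^2}{\varepsilon}\,\mathbb E_tI(t).\tag{10}$$

Let $Q$ be the largest expected number of queries over the family, and choose $\pi$ uniformly. To output $(\pi^{-1}(t),t)$, the reduction must query $\pi^{-1}(t)$. Until it does so, that point is uniform among the unqueried points.

Each of the first $|\Gamma|/2$ queries therefore finds the point with conditional probability at most $2/|\Gamma|$. Together, these queries find it with probability at most $2Q/|\Gamma|$. By Markov's inequality, more than $|\Gamma|/2$ queries are made with probability at most $2Q/|\Gamma|$. Hence $\mathbb E_{\pi,t}I(t)\le4Q/|\Gamma|$.

Averaging (10) over $\pi$ gives $h/4\le4h^2Q/(\varepsilon|\Gamma|)$. That is, $Q\ge\varepsilon L(L+1)^m/16$. ∎

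## C Extensions

### C.1 Unverifiable Budgets

*Proof of Corollary 5.4.* Define $\mathcal M''$ as follows. With probability $\varepsilon/(4H)$ it collects a *bond*, meaning that it allocates nothing and charges each bidder her reported budget. Otherwise it runs $\mathcal M'$.

Interim utilities from reports that do not overstate the budget change by at most $\varepsilon/2$. So $\mathcal M''$ has average regret at most $2\varepsilon$. Apply the mechanism of Section 5 to $\mathcal M''$ with parameter $2\varepsilon$. Theorem 5.3 gives every claim except incentive compatibility against a report $r$ with $b(r)>b(t)$.

Suppose first that $D'_k\{s:b(t)<b(s)\le b(r)\}=0$. Then almost surely every option available to $r$ is available to $t$, and Lemma A.2 applies.

Otherwise, with positive probability such a surrogate $s$ is drawn and every table entry is a bond. Report $r$ is then served with $s$ with probability $(1-\theta)q(s)x(r,s)>0$. Each other bidder avoids a veto with positive probability, because $|\nu|\le1-\theta$ implies $c\ge\theta$ in (2). So type $t$ is charged $b(s)>b(t)$ with positive probability, and her expected utility is $-\infty$. ∎

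### C.2 No Money

*Proof of Corollary 5.5.* Let $\Theta=\sum_k\theta_k$. Run Phase 1 on the reports $r_1,\dots,r_n$, and then choose independently among the following branches.

- With probability $1/(1+\Theta)$, run Phase 2 with every gift replaced by $\bot$.
- For each $k$, with probability $\theta_k/(1+\Theta)$, give $\bot$ to all bidders other than $k$. If none of them vetoed, give bidder $k$ the gift with probability $G_k(r_k)/\theta_k$. In all other cases give her $\bot$.

Every branch is feasible. For every profile of reports, each bidder's expected utility equals her expected utility under the rule of Section 5, divided by the constant $1+\Theta$. This preserves BIC and IR.

In the coupling of Step 5, $Z=Z'$ whenever the first branch is chosen, all bidders are served, and nobody vetoes. This fails with probability at most $\Theta+12\sum_k\eta_k\le14\sum_k\eta_k$. ∎

### C.3 Learning

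*Proof of Corollary 5.6.* Take $D'=D$, $d_k=0$ and $\varepsilon=(\alpha/(24n))^2$. Draw the surrogates and training types. Consider all tables of feasible outcomes that charge no surrogate more than its budget. For each such table $T$, compute the clearing menus and

$$\Phi(T)=\mathrm{Rev}(T)-2\sum_k\sigma_k(T),$$

where $\mathrm{Rev}(T)$ is the average revenue of its entries. Run the mechanism of Section 5 with a table $\hat T$ that maximizes $\Phi$.

Lemmas A.1 and A.2 hold for every table, so the mechanism is BIC and IR. It also respects budgets. The argument for (7) is uniform over tables. Hence (8) holds with $Z'$ a uniformly random entry of $\hat T$, and the expected revenue is at least $\mathbb E\,\Phi(\hat T)-12n\sqrt\varepsilon$.

Let $\mathcal M^*$ be any BIC, IR, budget-respecting mechanism for $D$. For the analysis only, fill a table $T^*$ by querying $\mathcal M^*$. By the choice of $\hat T$ and by (6),

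$$\mathbb E\,\Phi(\hat T)\ge\mathbb E\,\Phi(T^*)\ge\mathrm{Rev}(\mathcal M^*;D)-12n\sqrt\varepsilon.$$

The total loss is at most $24n\sqrt\varepsilon=\alpha$. ∎
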